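# Fast Statistical Rates for Flow Matching from a Single Exponential Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahoo, Gaur and Aggarwal proved that empirical risk minimization over a network class with $P$ parameters learns a flow-matching velocity field to squared error $O(\varepsilon^2+\varepsilon_{\mathrm{app}})$ from $\widetilde O(L_\ell^2P/\varepsilon^2)$ sub-Gaussian samples. Here $\varepsilon_{\mathrm{app}}$ is the approximation error and $L_\ell$ is the Lipschitz scale of the loss. A Wasserstein guarantee follows. We give a short proof of this theorem under the same assumptions. A Taylor bound controls an exponential moment of one observation, and integrating over the parameter set transfers that bound to the empirical minimizer. The proof does not cover the network class or introduce a truncated loss, and the only deviation inequality it uses is Markov's. It also lowers the coefficient of $\varepsilon_{\mathrm{app}}$ from $27$ to $3$.

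## 1 Introduction

Flow matching [13, 14] trains a generative model by least squares. A network is fitted to the velocities of paths joining noise to data, and new samples are produced by integrating the fitted field. Since the Wasserstein error of these samples is controlled by the $L^2$ error of the field [4], the statistical problem is one of regression, with unbounded data and a nonconvex, possibly misspecified class.

Sahoo, Gaur and Aggarwal [16, Theorem 2] showed that $\widetilde O(\varepsilon^{-2})$ samples suffice, with no curvature condition on the loss. Their proof extends local Rademacher theory [3] to an approximate Bernstein condition. The simplest alternative we know is the classical finite-cover argument, which Srikanth and Aggarwal [17, Proposition 1] carry out for this kind of network class. One truncates the loss, bounds the resulting bias, and covers the truncated class. One then applies Bernstein's inequality at each center, takes a union bound, and absorbs a square-root term. To return to the original minimizer, one must also exclude the event that some observation was truncated. This suggests a question:

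> Can the fast rate be proved directly, without first making the loss bounded and the class finite?

It can. Write $\mathcal R(\theta)$ for the squared velocity error and $\hat\theta$ for the empirical minimizer. We prove that

$$
\mathbb E\exp\left(\frac{n\,(\mathcal R(\hat\theta)-3\varepsilon_{\mathrm{app}})}{8L_\ell^2}\right)\le e^{H},\qquad H=\widetilde O(P),
$$

and the theorem follows by Markov's inequality.

**Integrating over the parameters.** For a fixed parameter, independence reduces the required exponential moment to one observation. There, large data values affect only the remainder in the expansion of $e^y$. To reach $\hat\theta$, we shrink the parameter set toward it by a factor $\alpha$ of order $1/n$. The shrunken copy has relative volume $\alpha^P$, and all its points have nearly the same losses as $\hat\theta$. An average over all parameters therefore controls $\hat\theta$ at a cost of $\alpha^{-P}$.

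Both devices have precedents. Averaging an exponential moment over a prior is the basis of PAC-Bayesian analysis [1, 6, 19], and the shrunken copy comes from Blum and Kalai [5]. Appendix A gives further credit.

| Work | Deviation estimate | Passage to the minimizer | Unbounded data |
|---|---|---|---|
| [16] | Talagrand's inequality, peeling | Cover, Dudley integral, contraction, fixed point | Truncated loss, bias bound, good-sample event |
| [17] | Bernstein's inequality | Cover, union bound | Truncated loss, bias bound |
| [9] | Bernstein's inequality for unbounded variables | Cover, union bound | Sub-exponential envelope, localization event |
| **This paper** | Taylor bound for $e^y$ | One integral | Remainder of the same Taylor bound |

*Table 1: Ingredients of fast-rate proofs for flow matching. The settings of [17] and [9] differ from that of [16], which is the one used here.*

The contributions are the following.

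- We prove the main theorem of [16] at full strength. The statistical argument consists of Lemma 2 and Theorem 3, supported by the elementary bounds in Lemma 1.
- We obtain explicit constants and an exponential moment for the error of the original, untruncated minimizer. The scale $L_\ell$ can be chosen independently of the confidence level.

## 2 Preliminaries

Let $\pi_0$ and $\pi_1$ be the base and target laws on $\mathbb R^d$. An interpolation $I_t(x_0,x_1)$ is continuously differentiable in $t\in[0,1]$ and runs from $x_0$ at $t=0$ to $x_1$ at $t=1$. An observation is a triple

$$
\xi=(X_0,X_1,t)\sim\pi_0\otimes\pi_1\otimes\mathrm{Uniform}[0,1].
$$

It determines a position $X_t=I_t(X_0,X_1)$ and a label $Z_t=\partial_tI_t(X_0,X_1)$. The field to be learned is $v^*(x,t)=\mathbb E[Z_t\mid X_t=x,t]$. A field written without arguments is evaluated at $(X_t,t)$, and $\mathbb E_\xi$ denotes expectation over a fresh observation.

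For a network $v_\theta$ and a sample $\xi_1,\dots,\xi_n$, define the loss, the empirical loss and the velocity error by

$$
\ell_\theta(\xi)=\|v_\theta-Z_t\|^2,\qquad
\hat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(\xi_i),\qquad
\mathcal R(\theta)=\mathbb E_\xi\|v_\theta-v^*\|^2.
$$

Because $t$ is uniform, $\mathcal R(\theta)$ is the mean squared error integrated over $[0,1]$. The law generated by $v_\theta$ is that of $Y_1$, where $\dot Y_t=v_\theta(Y_t,t)$ and $Y_0\sim\pi_0$.

## 3 Assumptions

We work under the six assumptions of [16].

**Assumption 1 (Data distributions).** The observations are i.i.d. There are $c,\sigma>0$ with $\Pr(|\langle u,X_j\rangle|\ge r)\le2e^{-r^2/(c\sigma^2)}$ for every unit vector $u$, every $r\ge0$ and $j=0,1$.

**Assumption 2 (Schedule regularity).** For constants $c_Z,c_I>0$ and all $t,x_0,x_1$,

$$
\|\partial_tI_t(x_0,x_1)\|\le c_Z(\|x_0\|+\|x_1\|+1),\qquad
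\|I_t(x_0,x_1)\|\le c_I(\|x_0\|+\|x_1\|+1).
$$

**Assumption 3 (Architecture).** The field $v_\theta$ is a feed-forward network with $D\ge2$ affine layers, a linear output and $P$ parameters. Its layer matrices $W_1,\dots,W_D$, including any bias columns, have operator norm at most $V$. Hidden activations take values in $[-b,b]$ and are differentiable and $L_\phi$-Lipschitz. Those of the first layer are nondecreasing.

The parameter set $\Theta\subset\mathbb R^P$ is thus the ball of radius $V$ for the norm $\|\theta\|_{\mathrm{op}}:=\max_j\|W_j\|_{\mathrm{op}}$. It is convex, although the class of fields need not be.

**Assumption 4 (Existence and uniqueness).** From every starting point and starting time, the ODEs driven by $v_\theta$ and $v^*$ have unique solutions. These are continuously differentiable in the starting point, the starting time and the current time.

**Assumption 5 (Approximation error).** The parameter $\theta^*$ minimizes $\mathbb E_\xi\ell_\theta$ over $\Theta$, and $\varepsilon_{\mathrm{app}}:=\mathcal R(\theta^*)$. This number may be of any size.

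**Assumption 6 (Empirical risk minimization).** Training returns a measurable minimizer $\hat\theta$ of $\hat{\mathcal L}$ over $\Theta$.

We now fix the constants. Let $m$ be the largest hidden width. Let $B_v$ be a uniform bound on $\|v_\theta\|$, for example $V\sqrt{1+mb^2}$. For $n\ge2$, choose any $M>0$ with

$$
M^2\ge4c\sigma^2\bigl(d\log5+\log(4n^2)\bigr),\tag{1}
$$

and put

$$
L_\ell=2\bigl(B_v+c_Z(2M+1)\bigr),\qquad
\Lambda=DU\max\{1,L_\phi V\}^{D-1},
$$

where $U^2=\max\{c_I^2(2M+1)^2+2,\ 1+mb^2\}$. The radius chosen in [16] satisfies (1). With that choice, $L_\ell$ and $\Lambda$ are exactly its loss and parameter Lipschitz constants.

We measure the size of an observation by

$$
T=T(\xi)=\max\{1,\ \|X_0\|/M,\ \|X_1\|/M\}.
$$

The following routine consequences of Assumptions 1–3 are proved in Appendix B.

**Lemma 1.** *Parts (a) and (b) hold for all $\theta,\theta'\in\Theta$ and every $\xi$.*

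- *(a) $0\le\ell_\theta\le L_\ell^2T^2/4$ and $|\ell_\theta-\ell_{\theta'}|\le L_\ell T\,\|v_\theta-v_{\theta'}\|$.*
- *(b) $\|v_\theta-v_{\theta'}\|\le\Lambda T\,\|\theta-\theta'\|_{\mathrm{op}}$.*
- *(c) $\mathbb E_\xi[e^{T^2}\mathbf 1_{\{T>1\}}]\le2/n$ and $\mathbb E_\xi T^2\le2$.*

## 4 Main Result

We first recall how velocity error controls Wasserstein error, and then state the sample complexity bound.

### 4.1 Prior Result

**Theorem 1 (Benton, Deligiannidis and Doucet [4, Theorem 1]).** *Suppose Assumption 4 holds and $v_\theta$ is differentiable in $(x,t)$ and $L_t$-Lipschitz in $x$. Then the law $\hat\pi_1$ generated by $v_\theta$ satisfies*

$$
W_2(\hat\pi_1,\pi_1)\le K\sqrt{\mathcal R(\theta)},\qquad K=\exp\left(\int_0^1L_t\,dt\right).
$$

This is an ODE stability estimate for one fixed field and involves no training sample. We use it exactly as [16] does. By composition of layers, every network in Assumption 3 is differentiable and has $L_t\le V(L_\phi V)^{D-1}$.

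### 4.2 Sample Complexity

Set

$$
H=4+P\log\left(1+\frac{2nV\Lambda}{L_\ell}\right).
$$

**Theorem 2 (Sample complexity of flow matching).** *Let Assumptions 1–6 hold, with $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\mathcal R(\hat\theta)\le3\varepsilon_{\mathrm{app}}+\frac{8L_\ell^2\bigl(H+\log(1/\delta)\bigr)}{n}.\tag{2}
$$

*In particular, suppose that*

$$
n\ge\frac{8L_\ell^2\bigl(H+\log(1/\delta)\bigr)}{\varepsilon^2}=\widetilde O\left(\frac{L_\ell^2P}{\varepsilon^2}\right).
$$

*Then, with probability at least $1-\delta$, the field $v_{\hat\theta}$ and the law $\hat\pi_1$ it generates satisfy*

$$
\mathcal R(\hat\theta)\le\varepsilon^2+3\varepsilon_{\mathrm{app}},\qquad
W_2(\hat\pi_1,\pi_1)\le K\sqrt{\varepsilon^2+3\varepsilon_{\mathrm{app}}}\le K\bigl(\varepsilon+\sqrt{3\varepsilon_{\mathrm{app}}}\bigr).
$$

*Proof.* Define

$$
\Phi(\theta)=\frac{\mathcal R(\theta)-3\varepsilon_{\mathrm{app}}}{8L_\ell^2}.
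$$

Theorem 3 below states that $\mathbb Ee^{n\Phi(\hat\theta)}\le e^H$. By Markov's inequality, $n\Phi(\hat\theta)$ exceeds $H+\log(1/\delta)$ with probability at most $\delta$. This is (2). The Wasserstein bound follows by applying Theorem 1 to the realized field $v_{\hat\theta}$. ∎

**Remark 1 (Comparison of statements).** This is [16, Theorem 2] with universal constants $(C_1,C_2)=(1,3)$, where the original proof gives $(3,27)$. The notation $\widetilde O$ hides no more than it does there. Indeed, the entropy factor of [16] is

$$
H_{R_M}=1+P\log\bigl(1+n+16nV\sqrt P\,\Lambda/L_\ell\bigr),
$$

so $H\le H_{R_M}+3$. Since $\mathbb E_\xi\|v_{\hat\theta}-v_{\theta^*}\|^2\le2\mathcal R(\hat\theta)+2\varepsilon_{\mathrm{app}}$, inequality (2) also gives the statistical-error bound [16, Theorem 4], with the same term $8\varepsilon_{\mathrm{app}}$.

## 5 Statistical Error

The argument has two steps. We bound an exponential moment for one parameter and one observation, and then integrate over $\Theta$.

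Define the normalized excess loss $g_\theta$ and a shifted version of its negative:

$$
g_\theta=\frac{\ell_\theta-\ell_{\theta^*}}{4L_\ell^2},\qquad
y_\theta=\frac{T^2}{4n}-g_\theta.
$$

The shift will pay for moving from $\hat\theta$ to a nearby parameter. The residual $Z_t-v^*$ is orthogonal to every square-integrable function of $(X_t,t)$, so

$$
\mathbb E_\xi g_\theta=\frac{\mathcal R(\theta)-\varepsilon_{\mathrm{app}}}{4L_\ell^2}.\tag{3}
$$

### 5.1 One observation

**Lemma 2.** *For every $\theta\in\Theta$, $\ \mathbb E_\xi e^{y_\theta}\le\exp\bigl(3/n-\Phi(\theta)\bigr)$.*

*Proof.* The power series shows that $e^y-1-y$ is at most $y^2$ when $|y|\le1$, and at most $e^{|y|}$ for every real $y$. By Lemma 1(a), $|g_\theta|\le T^2/16$, and hence $|y_\theta|\le T^2$. When $T=1$, the same lemma gives

$$
y_\theta^2\le g_\theta^2+\frac1{2n}\le\frac{\|v_\theta-v_{\theta^*}\|^2}{16L_\ell^2}+\frac1{2n}.
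$$

Use the first remainder bound when $T=1$ and the second when $T>1$. For every $\xi$, this yields

$$
e^{y_\theta}\le1+\frac{T^2}{4n}-g_\theta+\frac{\|v_\theta-v_{\theta^*}\|^2}{16L_\ell^2}+\frac1{2n}+e^{T^2}\mathbf 1_{\{T>1\}}.
$$

Take expectations using (3), Lemma 1(c), and $\mathbb E_\xi\|v_\theta-v_{\theta^*}\|^2\le2\mathcal R(\theta)+2\varepsilon_{\mathrm{app}}$:

$$
\mathbb E_\xi e^{y_\theta}
\le1+\frac3n-\frac{\mathcal R(\theta)-\varepsilon_{\mathrm{app}}}{4L_\ell^2}+\frac{\mathcal R(\theta)+\varepsilon_{\mathrm{app}}}{8L_\ell^2}
=1+\frac3n-\Phi(\theta).
$$

The claim follows from $1+s\le e^s$. ∎

### 5.2 Integration over the parameter set

**Theorem 3 (Exponential moment of the error).** *Under Assumptions 1–3, 5 and 6, for $n\ge2$, $\ \mathbb Ee^{n\Phi(\hat\theta)}\le e^H$.*

*Proof.* Let $\mu$ be the uniform probability measure on $\Theta$, and let $\alpha=(1+2nV\Lambda/L_\ell)^{-1}$. Fix the sample and set

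$$
\hat\Theta=(1-\alpha)\hat\theta+\alpha\Theta.
$$

By convexity $\hat\Theta\subseteq\Theta$, and by scaling $\mu(\hat\Theta)=\alpha^P$. Each $\theta\in\hat\Theta$ has $\|\theta-\hat\theta\|_{\mathrm{op}}\le2V\alpha\le L_\ell/(n\Lambda)$. Lemma 1(a,b) therefore gives

$$
|g_\theta-g_{\hat\theta}|\le\frac{T^2}{4n}\qquad\text{at every }\xi.\tag{4}
$$

Summing (4) over the sample and using $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta^*)$, we get

$$
\sum_{i=1}^ny_\theta(\xi_i)\ge-\sum_{i=1}^ng_{\hat\theta}(\xi_i)\ge0.
$$

Integrating (4) over a fresh observation, and using (3) and $\mathbb E_\xi T^2\le2$, we get

$$
n\Phi(\hat\theta)-n\Phi(\theta)=\frac n2\,\mathbb E_\xi[g_{\hat\theta}-g_\theta]\le1.
$$

Both inequalities hold throughout $\hat\Theta$. Consequently, for every sample,

$$
\alpha^Pe^{n\Phi(\hat\theta)-1}\le\int_\Theta e^{n\Phi(\theta)}\prod_{i=1}^ne^{y_\theta(\xi_i)}\,\mu(d\theta).
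$$

The right side does not involve $\hat\theta$. By Tonelli's theorem, independence and Lemma 2, its expectation is at most $e^3$. Hence $\mathbb Ee^{n\Phi(\hat\theta)}\le e^4\alpha^{-P}=e^H$. ∎

**Remark 2 (Smaller classes).** The proof never uses the optimality of $\theta^*$. It needs only that $\theta^*$ is a fixed point of the ball with $\mathcal R(\theta^*)=\varepsilon_{\mathrm{app}}$ and $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta^*)$. Theorem 2 therefore also holds when both minimizations run over any nonempty closed subset of the ball, convex or not. One still integrates over the whole ball.

**Remark 3 (Expected error and inexact training).** Jensen's inequality turns Theorem 3 into $\mathbb E\mathcal R(\hat\theta)\le3\varepsilon_{\mathrm{app}}+8L_\ell^2H/n$. If training minimizes $\hat{\mathcal L}$ only up to a tolerance $\eta$, then $\sum_iy_\theta(\xi_i)\ge-n\eta/(4L_\ell^2)$ on $\hat\Theta$, and (2) acquires the extra term $2\eta$.

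## 6 Conclusion

The $\widetilde O(L_\ell^2P/\varepsilon^2)$ sample complexity of flow matching follows from a Taylor bound for one observation and a volume ratio in parameter space. The Taylor bound supplies the rate $1/n$, the approximation term and the treatment of unbounded data. The volume ratio supplies the factor $P\log n$. As in [16], the result concerns a fixed class and an empirical minimizer. Making $\varepsilon_{\mathrm{app}}$ and $K$ small, and computing the minimizer, are separate problems.

## Appendix

## A Related Work

**Fast rates for flow matching.** The theorem and its setting are due to [16]. Lemma 1 adapts that paper's elementary estimates so that they hold on the whole sample space. Our bound on $\mathbb E_\xi\|v_\theta-v_{\theta^*}\|^2$ is its approximate Bernstein condition in different notation. The closest later argument is [17, Proposition 1], which treats minimizers of a truncated loss and also allows observations that are not identically distributed. Bernstein's inequality and a union bound likewise drive the analyses of Gao et al. [7], for a finite sieve, and of Hao and Ji [9], for a noisy latent model.

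**Misspecified least squares.** It is classical that fast rates are available without convexity once the approximation error is multiplied by a constant larger than one [2, 11]. Lecué and Mendelson [12] develop such nonexact oracle inequalities for unbounded classes. For bounded exp-concave losses, Mehta [15] combines an exponential-moment condition with a parameter net.

**Averaging and volume arguments.** Catoni [6], Zhang [19] and Grünwald and Mehta [8] derive risk bounds by integrating exponential inequalities against a prior. Audibert and Catoni [1] apply PAC-Bayesian methods to the empirical minimizer in linear regression. In that language, Theorem 3 uses the uniform prior on $\Theta$ and the uniform posterior on $\hat\Theta$. Shrinking a convex set toward an optimizer is the device of [5], also used for exponentially weighted online optimization in [10]. The inequality $e^y\le1+y+y^2$ is a standard starting point for Bernstein-type bounds.

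What this paper adds is the way these tools are combined. The perturbation cost $T^2/(4n)$ and the data tails both enter one single-observation moment. The integral then applies directly to the original loss and its minimizer.

## B Consequences of the Assumptions

*Proof of Lemma 1.* (a) By Assumption 2 and $T\ge1$,

$$
\|v_\theta-Z_t\|\le B_v+c_Z(2MT+1)\le L_\ell T/2.
$$

Squaring gives the first claim. The second follows from $\bigl|\|p\|^2-\|q\|^2\bigr|\le(\|p\|+\|q\|)\|p-q\|$ with $p=v_\theta-Z_t$ and $q=v_{\theta'}-Z_t$.

(b) The augmented input $(X_t,t,1)$ has norm at most $UT$, and each augmented hidden state has norm at most $U$. Pass from $\theta$ to $\theta'$ through $D$ networks, changing one matrix at each step. Changing $W_j$ moves the output of the $j$th affine map by at most $UT\|\theta-\theta'\|_{\mathrm{op}}$. The remaining layers multiply this by at most $(L_\phi V)^{D-j}$. Summing over $j$ gives the claim.

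(c) The unit sphere of $\mathbb R^d$ has a $1/2$-net of at most $5^d$ points [18, Corollary 4.2.13], and $\|x\|\le2\max_u|\langle u,x\rangle|$ as $u$ ranges over it. Put $\kappa=M^2/(4c\sigma^2)$. By (1), $e^\kappa\ge4\cdot5^dn^2\ge80$, so $\kappa>4$. For $s\ge1$, Assumption 1 gives

$$
\Pr(T^2>s)\le4\cdot5^de^{-\kappa s}\le n^{-2}e^{-4(s-1)}.
$$

Therefore

$$
\mathbb E_\xi\bigl[e^{T^2}\mathbf 1_{\{T>1\}}\bigr]
=e\Pr(T^2>1)+\int_1^\infty e^s\Pr(T^2>s)\,ds
\le\frac{4e}{3n^2}\le\frac2n.
$$

Finally, $T^2\le1+e^{T^2}\mathbf 1_{\{T>1\}}$ gives $\mathbb E_\xi T^2\le2$. ∎
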